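# Pure Nash equilibria in repeated games over arbitrary communication graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure Nash equilibria of repeated finite games with mean payoff, in which every player has at least two actions and observes only her neighbours in a directed graph. A folk theorem is known when the graph is 2-connected. We determine the set of pure equilibrium payoffs for every graph. It is the intersection of a decreasing sequence of explicit polytopes, and it is the same with and without messages. If the graph is strongly connected and this set has non-empty interior, it is also the limit of the discounted pure equilibrium payoffs. We then classify the graphs on which constrained existence of a pure equilibrium is decidable. For a fixed connected undirected graph, the problem is solvable in polynomial time if there is at most one cut vertex, and undecidable otherwise. In the latter case, which includes four players on a line, it stays undecidable for randomised strategies.

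## 1 Introduction

In a game of infinite duration, selfish players can sustain an agreed behaviour by threatening to punish whoever departs from it. When everybody sees everything, this leads to simple descriptions of Nash equilibria, the best known being the folk theorem for repeated games. When observation is partial, the players must first find out whom to punish. Several algorithms for games on graphs are built on a representation of this uncertainty [BBMU15, Bou18].

A natural form of partial observation is given by a graph on the players, each of whom sees only her neighbours. Renault and Tomala [RT98] studied repeated games in this model. They proved that a generalised folk theorem holds for all payoff functions if and only if the graph is 2-connected. Conditions for a folk theorem have also been obtained under various assumptions on communication [BK96, Tom11, Lac12, Net25]. These results do not say what the equilibrium payoffs are when the conditions fail, as they do on a line or a tree. Exact descriptions are available for other forms of monitoring, such as public signals with pure strategies [Tom98] or arbitrary signals with a trusted mediator [RT04]. See [RT11] for a survey.

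Bouyer and Thomasset [BT19] brought the model to games on graphs. They handle *every* communication graph, and show that it is enough to spread the name of the deviator. Their players send explicit messages, and they ask whether actions could be used instead. Their payoffs depend only on publicly observed vertices, so a deviation that matters is noticed by everybody.

In this work we go back to repeated games, where payoffs depend on the hidden actions, and we handle every communication graph there. A player may now report a deviation that never took place, because she likes the punishment it triggers. Those who know that she lies must react. Their reaction can in turn be faked, and so on. We show that these chains of imitations account exactly for the failure of the folk theorem in pure strategies. Assuming that every player has at least two actions, we obtain the following results.

- For every directed graph, the pure equilibrium payoffs form the set $\bigcap_k E_k$, where the polytope $E_k$ is defined by a linear program with one incentive constraint per chain of length at most $k$. All these payoffs are attained without messages (Theorem 8). Every point of $E_k$ can be enforced up to an error $O(1/k)$, and this order is optimal.
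- Every discounted pure equilibrium payoff lies in the same set. On strongly connected graphs, each interior point of the set is such a payoff when players are patient enough (Theorem 9).
- For a fixed graph, constrained existence of a pure equilibrium is solvable in polynomial time if the chains have bounded length, and is $\Pi^0_1$-complete otherwise. On undirected graphs, the undecidability extends to randomised strategies (Theorem 10).

Chains of indistinguishable executions are a classical tool in fault-tolerant computing [FLM86], and so is transmission along disjoint paths [Dol82]. We use both. Undecidability was known for mean-payoff games with hidden vertices [Bou18]. Our games have no state, so we store a computation in the frequencies of the actions.

Section 2 presents the model and an example. Section 3 defines the polytopes and shows that their constraints are necessary. Section 4 builds the equilibria, and Section 5 deals with decidability. Detailed proofs are in the appendix.

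## 2 Definitions

We write $\epsilon$ for the empty word, $|w|$ for the length of a word $w$, and $\mathrm{last}(w)$ for its last letter. If $a$ is a vector indexed by players, $a_{-d}$ is obtained by removing component $d$.

### 2.1 Repeated games and communication graphs

A *communication graph* is a directed graph $G$ on a set $P$ of $n\ge2$ players. An edge $j\to i$ means that $i$ observes $j$. The graph is *undirected* if its edge relation is symmetric.

**Definition 1.** A *game* gives each player $i$ a finite set $A_i$ of at least two actions and a function $g_i:A\to\mathbb R$, where $A=\prod_i A_i$ is the set of *moves*. We write $g=(g_i)_{i\in P}$ and $M=\max_{i,a}|g_i(a)|$.

In each round $t=1,2,\dots$, the players simultaneously produce an *output*, consisting of an action and a message in $\{0,1\}^*$. As in [BT19], the output of $j$ is seen by $j$ and by all her out-neighbours. Nothing else is observed, not even payoffs.

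A *pure strategy* maps the past observations of a player to her next output. A *randomised strategy* may also use a private random seed, independent of the other seeds. A strategy is *silent* if it sends only empty messages and ignores those it receives. Silent profiles are thus the profiles of the message-free model of [RT98].

Let $\gamma^T(\sigma)\in\mathbb R^P$ be the expected average of $g$ over the first $T$ rounds under the profile $\sigma$. We write $\sigma[d/\sigma'_d]$ for the profile in which player $d$ uses the *deviation* $\sigma'_d$, which may be randomised.

**Definition 2.** A profile $\sigma$ is an *equilibrium with payoff $p$* if $\gamma^T(\sigma)\to p$ and
$$\limsup_T\gamma_d^T(\sigma[d/\sigma'_d])\le p_d\qquad\text{for all }d\text{ and }\sigma'_d .$$
It *$\eta$-enforces $p$ at horizon $T$* if
$$|\gamma^T_d(\sigma)-p_d|\le\eta\quad\text{and}\quad\gamma^T_d(\sigma[d/\sigma'_d])\le p_d+\eta\qquad\text{for all }d\text{ and }\sigma'_d .$$
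An equilibrium is *uniform* if, for every $\eta>0$, it $\eta$-enforces its payoff at all large enough horizons.

We write $\mathsf{NE}$ for the set of payoffs of pure equilibria. For $0<\delta<1$, we write $\mathsf{NE}_\delta$ for the set of payoffs of pure Nash equilibria when a sequence of moves $(a^t)$ is evaluated by $(1-\delta)\sum_t\delta^{t-1}g(a^t)$.

### 2.2 An example

Consider the undirected line $1-2-3-4$ and an integer $N\ge2$. Players 1 and 4 choose numbers in $\{0,\dots,N\}$ and always get $0$. Players 2 and 3 choose between $\mathsf{stay}$ and $\mathsf{go}$, and get $0$ or $1$:

- player 2 gets $1$ if $a_1\ge\max(a_4,1)$, or if $a_2=\mathsf{go}$ and $a_4=0$;
- player 3 gets $1$ if $a_4\ge\max(a_1,1)$.

The move $(0,\mathsf{stay},\mathsf{stay},0)$ gives $0$ to everybody, and each player can be held down to $0$ by the others. Under perfect observation, $0$ would be an equilibrium payoff.

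On the line it is not. If player 2 keeps playing $\mathsf{go}$, then player 4 must play at least $1$. But player 4 sees only player 3, who can behave as though this had happened. To deter that lie, player 1 must answer it with at least $2$. Player 1 sees only player 2, who can pretend that player 3 is lying, and player 4 must answer this with at least $3$. Eventually the numbers run out.

### 2.3 The problems under study

Our first goal is to describe $\mathsf{NE}$ in terms of $G$ and $g$. Our second goal is to settle the following problem for each fixed graph $G$.

**Problem (constrained existence on $G$).** Given a game by its table of rational payoffs, and a closed rational polyhedron $Q\subseteq\mathbb R^P$, does $\mathsf{NE}$ meet $Q$?

## 3 Reduction to chains of imitations

Let $R(d)$ be the set of players reachable from $d$, including $d$, and let $i\in R(d)\setminus\{d\}$. A player $c\notin\{d,i\}$ *separates $d$ from $i$* if she lies on every path from $d$ to $i$. These players appear in the same order on all simple paths from $d$ to $i$. We write $\mathrm{sep}(d,i)$ for the word listing them in that order.

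The *source* $\mathrm{src}_d(i)$ is the last letter of $d\cdot\mathrm{sep}(d,i)$. When $d$ deviates, all that $i$ learns about it comes through this player. We use two relations:

- $d\Rightarrow i$ if $i\in R(d)\setminus\{d\}$ and $\mathrm{sep}(d,i)=\epsilon$;
- $d\rightsquigarrow c$ if $d\Rightarrow c$ and $c$ separates $d$ from some player.

**Definition 3.** A *story* is a non-empty word $d_0d_1\cdots d_l$ over $P$ with $d_0\rightsquigarrow d_1\rightsquigarrow\cdots\rightsquigarrow d_l$. We write $W$ for the set of stories.

A story describes a deviation of its last player. In the story $d$, player $d$ plays best replies. In a story $yd$ with $y\ne\epsilon$, she behaves as she would if the story $y$ were true.

**Lemma 4.** *Let $i\in R(d)\setminus\{d\}$ and $x=\mathrm{src}_d(i)$.*

1. *If $\mathrm{sep}(d,i)=u\,c\,v$ with $c\in P$, then $\mathrm{sep}(d,c)=u$ and $\mathrm{sep}(c,i)=v$.*
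2. *If $w$ is a story ending in $d$, then $w\cdot\mathrm{sep}(d,i)$ is a story.*
3. *We have $x\Rightarrow i$, and no simple path from $x$ to $i$ has $d$ as an interior vertex.*
4. *If $e\in R(d)$, $e\Rightarrow i$ and $e\ne x$, then $e\ne d$ and $x$ is a letter of $d\cdot\mathrm{sep}(d,e)$.*

A *plan* $\alpha$ assigns an action $\alpha_i(y)\in A_i$ to every player $i$ and every $y\in W\cup\{\epsilon\}$. It defines a move $\alpha[\epsilon]=(\alpha_i(\epsilon))_i$. It also defines a move $\alpha[w]$ for each story $w=yd$, where $y$ may be empty:
$$
\alpha[w]_i=\begin{cases}
\alpha_i(w\cdot\mathrm{sep}(d,i))&\text{if }i\in R(d)\setminus\{d\},\\
\alpha_i(\epsilon)&\text{if }i\notin R(d),\\
\alpha_d(y)&\text{if }i=d\text{ and }y\ne\epsilon,\\
\text{the best reply of }d\text{ to }\alpha[w]_{-d}&\text{if }i=d\text{ and }y=\epsilon.
\end{cases}
$$
Ties between best replies are broken by a fixed rule. The deviator's payoff is $h_w(\alpha)=g_d(\alpha[w])$.

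**Definition 5.** For $k\ge1$, let $E_k$ be the set of $p\in\mathbb R^P$ for which some probability distribution on plans satisfies
$$
\mathbb E\,g(\alpha[\epsilon])=p\qquad\text{and}\qquad\mathbb E\,h_w(\alpha)\le p_{\mathrm{last}(w)}\quad\text{for all stories }w\text{ with }|w|\le k .
$$

These conditions involve only the finitely many values $\alpha_i(y)$ with $|y|\le k+n$. The distribution may therefore be taken in a finite-dimensional simplex, and $E_k$ is a polytope, possibly empty. Clearly $E_{k+1}\subseteq E_k$.

**Proposition 6.** *For every pure profile $\sigma$, there are plans $\alpha^1,\alpha^2,\dots$ such that:*

- *$(\alpha^t[\epsilon])_t$ is the sequence of moves under $\sigma$;*
- *for every story $w$, $(\alpha^t[w])_t$ is the sequence of moves under some pure deviation of $\mathrm{last}(w)$ from $\sigma$.*

*Consequently $\mathsf{NE}\subseteq E_k$ and $\mathsf{NE}_\delta\subseteq E_k$ for all $k$ and $\delta$.*

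The proofs are in Appendix A. The idea is that a player who separates $d$ from $i$ can replay her own reaction to a deviation of $d$, and $i$ then acts exactly as if $d$ had deviated.

Let us return to the example. Write $w_l$ for the story $2323\cdots$ of length $l$. Let $b_l$ be $\alpha_4(w_{l+1})$ for odd $l$, and $\alpha_1(w_{l+1})$ for even $l$. If $h_{w_1},\dots,h_{w_{N+1}}$ all vanished on $\alpha$, we would have $1\le b_1<\dots<b_{N+1}$. This is impossible, so every plan satisfies
$$h_{w_1}(\alpha)+\dots+h_{w_{N+1}}(\alpha)\ge1.\tag{1}$$
Hence $0\notin E_{N+1}$. On the other hand $0\in E_N$: take $b_l=l$ for $l\le N$, and use $0$ or $\mathsf{stay}$ everywhere else. Thus stories of every length are needed, even on this one graph.

## 4 From plans to equilibria

We fix $k\ge1$ and $p\in E_k$, and we build a silent pure profile that nearly enforces $p$. It has to resist all deviations, including those that corrupt relayed information or switch between stories.

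### 4.1 Description of the protocol

The protocol has $k^2$ *epochs*, numbered from $0$. Each consists of a talk phase followed by a play phase. In epoch $m$, player $i$ holds a *belief* $y_i(m)\in W\cup\{\epsilon\}$, with $y_i(0)=\epsilon$.

**Talk phase.** The transmitted values are $\epsilon$, a symbol $\bot$, and the stories of length less than $k$. They are coded by bit strings of a fixed length, and any other string is read as $\bot$. Each player has one action that means $0$, and her other actions mean $1$. Every transmission has its own time slot, and the players who are not transmitting play a default action.

First, each player $j$ announces her belief. From the announced value $y$, her out-neighbours compute her *status* $z_j(m)$. It equals $y$ if all the following conditions hold, and $\bot$ otherwise.

- **(S1)** $y\ne\bot$ and $|y|\le\lfloor m/k\rfloor$.
- **(S2)** If $m>0$, then either $z_j(m-1)=\epsilon$, or $z_j(m-1)$ is a story and $y$ is a non-empty suffix of it, possibly the whole story.
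- **(S3)** If $m>0$, then in the previous play phase $j$ played the actions prescribed below for the belief $z_j(m-1)$.

The status depends only on the actions of $j$, so all her out-neighbours compute the same value.

Next, statuses are forwarded. If $j\to i$, then $i$ *accepts* for $j$ the status that she has computed. For every other pair $j\Rightarrow i$, Menger's theorem gives two internally disjoint simple paths from $j$ to $i$, which we fix. On each path, the first interior player sends $z_j(m)$, and the following ones repeat what they receive. Player $i$ accepts a value for $j$ if both paths deliver it.

The length $T_0$ of the talk phase depends only on $G$ and $k$.

**Play phase.** Take a distribution witnessing $p\in E_k$ and approximate its probabilities by rationals. This gives a list of plans $\alpha^1,\dots,\alpha^L$, with $L\ge kT_0$, such that
$$
\Big|\frac1L\sum_{s}g_i(\alpha^s[\epsilon])-p_i\Big|\le\frac Mk,
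\qquad
\frac1L\sum_s h_w(\alpha^s)\le p_{\mathrm{last}(w)}+\frac Mk
\tag{2}
$$
for all players $i$ and all stories $w$ with $|w|\le k$. A player $i$ with belief $y$ plays $\alpha_i^1(y),\dots,\alpha_i^L(y)$.

**Update of beliefs.** In the first epoch in which $i$ accepts a value other than $\epsilon$, she picks a player for whom she has accepted such a value. This player is her *informant* from then on. For $z\in W\cup\{\bot\}$ and $x\in P$, put
$$
\varphi(z,x)=\begin{cases}zx&\text{if }z\in W\text{ and }\mathrm{last}(z)\rightsquigarrow x,\\ x&\text{otherwise.}\end{cases}
$$
Suppose that $i$ has an informant $x$, and has accepted $z\neq\epsilon$ for $x$ in epoch $m$. If $y_i(m)\ne\epsilon$, or if $k$ divides $m+1$, then $y_i(m+1)=\varphi(z,x)$. In all other cases her belief is unchanged.

On observations that cannot result from a single player's deviation, the strategies are arbitrary.

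### 4.2 Correctness of the protocol

**Proposition 7.** *For every $p\in E_k$, the above silent pure profile $(9nM/k)$-enforces $p$ at horizon $k^2(T_0+L)$.*

The proof, in Appendix B, has three steps. A corrupted relay is never accepted, so every informant is the true source. While the deviator keeps the same status, the others therefore play the moves $\alpha^s[w]$ of a single story $w$. Finally, she can change status only by shortening her story or by being exposed. Stories grow only once every $k$ epochs, so the changes affect only $O(nk)$ of the $k^2$ epochs.

The order $1/k$ cannot be improved. In the example $0\in E_N$, while by (1) and Proposition 6 no pure profile $\eta$-enforces $0$ with $\eta<1/(N+1)$.

Running the protocols for larger and larger $k$ gives our main result.

**Theorem 8.** *For every communication graph, every game (with at least two actions per player) and every $p\in\mathbb R^P$, the following are equivalent:*

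1. *$p$ is the payoff of a pure equilibrium;*
2. *$p$ is the payoff of a silent, pure and uniform equilibrium;*
3. *$p\in E_k$ for every $k$.*

Two special cases are familiar. Suppose $G$ is strongly connected and nobody separates two other players. Then all stories have length one, and we obtain the feasible payoffs with $p_d\ge\min_{a_{-d}}\max_{a_d}g_d(a)$ for all $d$. This is the pure-strategy form of the folk theorem of [RT98]. If $G$ has no edges, we obtain the convex hull of the pure Nash payoffs of the one-shot game.

The same set governs the discounted game.

**Theorem 9.** *We have $\mathsf{NE}_\delta\subseteq\mathsf{NE}$ for every $\delta$. If $G$ is strongly connected, every interior point of $\mathsf{NE}$ is the payoff of a silent pure Nash equilibrium of the $\delta$-discounted game, for all $\delta$ close enough to $1$. If moreover $\mathsf{NE}$ has non-empty interior, then $\mathsf{NE}_\delta\to\mathsf{NE}$ in Hausdorff distance as $\delta\to1$.*

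## 5 Complexity analysis

For fixed $G$ and $k$, only a constant number of values of a plan matter. Testing whether $E_k$ meets $Q$ is then a linear program of polynomial size. If it does not, no pure equilibrium has its payoff in $Q$. If it does, some point of $Q$ can be $(9nM/k)$-enforced. This approximate version of the problem is thus tractable on every graph. The exact version is not.

**Theorem 10.** *Fix a communication graph $G$.*

1. *If $\rightsquigarrow$ is acyclic, then $\mathsf{NE}=E_n$, and constrained existence on $G$ is solvable in polynomial time.*
2. *Otherwise, constrained existence on $G$ is $\Pi_1^0$-complete, already for $Q=\{0\}$.*
3. *If $G$ is undirected, then $\rightsquigarrow$ has a cycle if and only if some connected component has at least two cut vertices. In that case, it is also undecidable whether $0$ is the payoff of an equilibrium in randomised strategies, with or without messages.*

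The proof is in Appendix C. Following a cycle of $\rightsquigarrow$ produces an infinite sequence of probability distributions, in which consecutive terms satisfy a linear inequality. We make this sequence describe the run of a machine. The difficulty is that the constraints are convex, so a distribution may blend several instructions. We keep track of a formal variance, which any blending makes negative, and which then diverges.

## 6 Conclusion

We have described the pure equilibrium payoffs of repeated games over every communication graph. In [BT19], the players only need the name of the deviator. Once payoffs depend on hidden actions, its place is taken by the chain of players through whom an accusation has passed. These chains yield all the incentive constraints, and actions suffice to transmit them.

Two questions are not settled here. Our protocol spends many rounds on talking, which is harmless in a repeated game but may be fatal in an arena with irreversible transitions. It therefore does not remove messages from the general model of [BT19]. Also, for randomised strategies we prove undecidability but give no description of the payoffs. Such a description would have to account for the secrets that punishers can share.

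## A Proofs of Section 3

### A.1 Separators

Fix a simple path $\pi$ from $d$ to $i$. Suppose that the separator $c$ precedes the separator $c'$ on $\pi$. Then every path from $d$ to $c'$ contains $c$, since otherwise we could continue along $\pi$ and reach $i$ without meeting $c$. The order of the separators is thus independent of $\pi$.

**Proof of Lemma 4.**

(1) Split $\pi$ at $c$ into $\pi_1$ and $\pi_2$. We have just seen that each letter of $u$ separates $d$ from $c$. Conversely, a player who separates $d$ from $c$ is interior to $\pi_1$. She lies on every path from $d$ to $i$, because such a path visits $c$. Hence she is a letter of $u$. The argument for $v$ is symmetric.

(2) If $\mathrm{sep}(d,i)=c\,v$, then (1) gives $d\rightsquigarrow c$ and $\mathrm{sep}(c,i)=v$. We conclude by induction on $|\mathrm{sep}(d,i)|$.

(3) Both claims are clear if $x=d$. Otherwise (1) gives $x\Rightarrow i$. If $d$ were interior to a simple path from $x$ to $i$, the part of that path from $d$ to $i$ would avoid the separator $x$.

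(4) This is clear if $x=d$. Otherwise $x$ separates $d$ from $i$. Since $e\Rightarrow i$ and $x\notin\{e,i\}$, some path from $e$ to $i$ avoids $x$. So every path from $d$ to $e$ contains $x$. It follows that $e\ne d$ and that $x$ separates $d$ from $e$. ∎

### A.2 Imitation

**Lemma 11.** *Let $\sigma$ be a pure profile, let $\rho$ be a play in which all players but $d$ follow $\sigma$, and let $c\ne d$. Let $\rho'$ be the play in which $c$ repeats her outputs from $\rho$ and all the others follow $\sigma$. If $c$ separates $d$ from $i$, then $i$ has the same outputs in $\rho$ and $\rho'$.*

**Proof.** Let $U$ be the set of players reachable from $d$ in $G-c$, and let $D=P\setminus(U\cup\{c\})$. Then $i\in D$ and $d\notin D$. The players in $D$ follow $\sigma$ in both plays, and they observe only players in $D\cup\{c\}$. By induction on the round, their outputs are the same in both plays. ∎

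**Proof of Proposition 6.** We define a play $\rho^y$ for each $y\in W\cup\{\epsilon\}$.

- The play $\rho^\epsilon$ is the outcome of $\sigma$.
- In $\rho^d$, all players but $d$ follow $\sigma$. Their current actions are determined by the past, and $d$ plays the best reply to them, with an empty message.
- In $\rho^{yc}$, for $y\in W$, player $c$ repeats her outputs from $\rho^y$ and the others follow $\sigma$.

Each $\rho^w$ results from a pure deviation of $\mathrm{last}(w)$, namely producing a fixed sequence of outputs.

Let $\alpha^t_i(y)$ be the action of $i$ in round $t$ of $\rho^y$. We check that $\alpha^t[w]$ is the move of round $t$ of $\rho^w$. Let $d=\mathrm{last}(w)$.

- For player $d$, this holds by construction.
- The players outside $R(d)$ observe only each other, so they behave as in $\rho^\epsilon$.
- Let $i\in R(d)\setminus\{d\}$ and $\mathrm{sep}(d,i)=c_1\cdots c_l$. By Lemmas 4(1) and 11, player $i$ has the same outputs in $\rho^w,\rho^{wc_1},\dots,\rho^{wc_1\cdots c_l}$.

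Now suppose that $\sigma$ is an equilibrium with payoff $p$, and fix $k$. Restrict the plans to the finitely many values that matter for $E_k$. As $T\to\infty$, the empirical distributions of $\alpha^1,\dots,\alpha^T$ have a limit point, and this point witnesses $p\in E_k$. For a discounted equilibrium, give $\alpha^t$ the weight $(1-\delta)\delta^{t-1}$ instead. ∎

## B Correctness of the protocol

### B.1 Basic properties

Fix a player $d$ and an arbitrary sequence of actions for her. The other players follow the protocol and are called *honest*. Let $t_j$ be the first epoch with $z_j(t_j)\ne\epsilon$, or $\infty$ if there is none.

By (S2), each status of $j$ after epoch $t_j$ is either $\bot$ or a non-empty suffix of the previous one. Moreover $\bot$ is permanent.

**Lemma 12.** *Let $i$ be honest.*

1. *Any value that $i$ accepts for $j$ in epoch $m$ equals $z_j(m)$. If $i\in R(d)$, she accepts a value for $\mathrm{src}_d(i)$ in every epoch.*
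2. *$z_i(m)=y_i(m)$ in every epoch.*
3. *If $i\notin R(d)$, she never has an informant. If $i\in R(d)$ and $x=\mathrm{src}_d(i)$, she picks $x$ as her informant in epoch $t_x$, and picks nobody if $t_x=\infty$.*

**Proof.** (1) There is nothing to prove if $j\to i$. Otherwise, at least one of the two paths has only honest interior players, and it delivers $z_j(m)$. For $j=\mathrm{src}_d(i)$, both paths have this property by Lemma 4(3).

(2) Player $i$ announces her belief and plays according to it, so it suffices to check (S1) and (S2). This is immediate while her belief is $\epsilon$.

Let $x$ be her informant. By (1), her non-empty beliefs are words $\varphi(z_x(m),x)$, taken at non-decreasing epochs $m\ge t_x$. If $z'$ is $\bot$ or a non-empty suffix of $z$, then $\varphi(z',x)$ is a non-empty suffix of $\varphi(z,x)$. This gives (S2).

Her first non-empty belief appears in some epoch $lk$ with $l\ge1$. It is computed from $z_x(lk-1)$, which is $\bot$ or has length at most $l-1$. So it has length at most $l$, and later beliefs are no longer. This gives (S1).

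(3) If an honest player $e$ has $t_e<\infty$, then by (1) and (2) she picked an informant $e'$ before epoch $t_e$, and $t_{e'}<t_e$. Following informants backwards from $e$ must therefore end at $d$. Hence every player $e$ with $t_e<\infty$ belongs to $R(d)$, and so does every honest player who has an informant.

We show by induction on $m$ that an informant picked in epoch $m$ is the source. Suppose that $i$ picks $e\ne x=\mathrm{src}_d(i)$ in epoch $m$. Then $t_e\le m$, $e\in R(d)$ and $e\Rightarrow i$. By Lemma 4(4), $e$ is honest and $x$ is a letter of $d\cdot\mathrm{sep}(d,e)$.

By the induction hypothesis and Lemma 4(1), following informants backwards from $e$ lists exactly the letters of that word. Thus $t_x<t_e\le m$. By (1), player $i$ accepted $z_x(t_x)\neq\epsilon$ in epoch $t_x$, so she already had an informant before epoch $m$. This is a contradiction.

Finally, (1) shows that $i$ picks $x$ exactly in epoch $t_x$. ∎

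### B.2 Proof of Proposition 7

Note that $|p_i|\le M$, and that the talk phases take at most a fraction $1/k$ of the rounds. If nobody deviates, all beliefs remain $\epsilon$. By (2), every average payoff $\gamma_i^T$ is then within $3M/k$ of $p_i$.

Now fix $d$ and her sequence of actions. This covers all deviations, since messages are ignored and a randomised deviation is an average of such sequences.

By Lemma 12, the players outside $R(d)$ keep the belief $\epsilon$. An honest $i\in R(d)$ with source $x$ leaves $\epsilon$ at the first multiple of $k$ greater than $t_x$. Since $|\mathrm{sep}(d,i)|\le n-2$, we get
$$
y_i(m)=\varphi(z_x(m-1),x)\qquad\text{in every epoch }m\ge t_d+(n-1)k .\tag{3}
$$
We consider two kinds of epochs $m\le k^2-2$.

*Quiet epochs* are those with $m+1<t_d$. All honest beliefs are $\epsilon$. Since $z_d(m)=z_d(m+1)=\epsilon$, condition (S3) shows that $d$ also plays according to $\epsilon$. The moves of the play phase are therefore the $\alpha^s[\epsilon]$.

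*Stable epochs* are those with $m\ge t_d+(n-1)k+n$ such that $z_d$ has a constant value $z$ in epochs $m-n,\dots,m+1$. Put $w=\varphi(z,d)$. This is a story of length at most $k$ that ends in $d$.

Let $i\in R(d)$ be honest and $l=|\mathrm{sep}(d,i)|$. An induction on $l$, using (3), Lemma 12(2) and Lemma 4(1–2), gives
$$y_i(m')=w\cdot\mathrm{sep}(d,i)\qquad\text{for }m-n+l+1\le m'\le m .$$
So in round $s$ of the play phase of epoch $m$, the honest players play $\alpha^s[w]_{-d}$. There are two cases for $d$.

- If $w=d$, she gets at most her best-reply payoff $h_w(\alpha^s)$.
- If $w=zd$, then $z_d(m+1)\ne\bot$. By (S3) she plays $\alpha^s_d(z)$, and she gets exactly $h_w(\alpha^s)$.

By (2), the average payoff of $d$ in the play phase of a quiet or stable epoch is at most $p_d+M/k$.

We now count the remaining epochs. One is the last epoch. At most $(n-1)k+n+1$ lie between $t_d-1$ and $t_d+(n-1)k+n-1$. After epoch $t_d$, the status of $d$ changes at most $k-1$ times, and each change excludes at most $n+1$ epochs. The total is at most $2nk+1\le3nk$, out of $k^2$.

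In any round, $d$ gets at most $p_d+2M$. Her overall average is thus at most
$$p_d+\frac Mk+2M\Big(\frac1k+\frac{3n}k\Big)\le p_d+\frac{9nM}k.\qquad∎$$

### B.3 Proof of Theorem 8

Item 2 implies item 1, and item 1 implies item 3 by Proposition 6.

Assume item 3. Let $\sigma^k$ be the profile of Proposition 7, and let $T_k$ be its horizon. For $k=1,2,\dots$, the players run $\sigma^k$ in $kT_{k+1}$ consecutive blocks of $T_k$ rounds. At the start of each block they forget the past.

The bounds of Proposition 7 hold in each complete block, whatever the deviator did before, and their error tends to $0$ with $k$. An unfinished block of $\sigma^{k+1}$ accounts for at most a fraction $1/k$ of the elapsed time. Hence, for every $\eta>0$, this silent pure profile $\eta$-enforces $p$ at all large horizons. ∎

### B.4 Proof of Theorem 9

The inclusion follows from Proposition 6 and Theorem 8.

For the second claim we use a lemma of Fudenberg and Maskin ([FM91]; see also [MS06, Section 3.7]). For every $\eta>0$ and all $\delta$ close enough to $1$, each $p\in\mathrm{conv}\,g(A)$ is the discounted payoff of a sequence of moves all of whose suffixes have discounted payoff within $\eta$ of $p$.

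Let $p$ be interior to $\mathsf{NE}$. Choose $\eta>0$ such that $q=p-4\eta(1,\dots,1)$ is in $\mathsf{NE}$. By Propositions 6 and 7, some silent pure profile $\sigma^*$ $\eta$-enforces $q$ at some horizon $T$. Divide time into blocks of $T$ rounds.

Each player follows the sequence given by the lemma until she sees another player depart from it. She then departs from it herself in the next round. From the following block on, she plays $\sigma^*$ afresh in every block.

Suppose that $d$ first departs from the sequence in round $t$. By strong connectivity, all other players have departed by round $t+n-1$. They all play $\sigma^*$ in every block that starts in round $t+n$ or later. In each such block, $d$ gets at most $q_d+\eta=p_d-3\eta$ on average.

Her discounted payoff from round $t$ on is therefore at most $p_d-3\eta+o(1)$ as $\delta\to1$, uniformly in $t$ and in her deviation. Conforming gives her at least $p_d-\eta$. So the profile is an equilibrium for $\delta$ close to $1$.

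For the last claim, $\mathsf{NE}$ is compact and convex by Theorem 8. If its interior is non-empty, it is approximated arbitrarily well by finite sets of interior points. ∎

## C Complexity analysis

### C.1 From machines to sequences of distributions

A *moment system* consists of a finite set $V$, two maps $\mathrm{in},\mathrm{out}:V\to\mathbb Q^5$ and a vector $\lambda\in\mathbb Q^5$. A *solution* is a sequence $\nu_0,\nu_1,\dots$ of distributions on $V$ such that
$$\mathbb E_{\nu_0}\mathrm{in}=\lambda\qquad\text{and}\qquad\mathbb E_{\nu_{k+1}}\mathrm{in}=\mathbb E_{\nu_k}\mathrm{out}\quad\text{for all }k .$$
In the language of [BGOW25], this is an infinite run of a linear-constraint loop from a prescribed state. Prescribing the state matters, since termination over the reals from all states is decidable [Loop26]. We use quadratic coordinates to keep convex combinations under control. Monniaux [Mon26] uses a parabola for a related purpose.

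**Lemma 13.** *Deciding whether a moment system has a solution is $\Pi_1^0$-hard.*

**Proof.** *The machine.* We use queue machines with states $0,\dots,S-1$, letters $0,\dots,H-1$ and a non-empty initial queue. Let $J=SH$. In state $s$, with first letter $b$, the machine executes instruction $j=s+Sb$. It deletes $b$, enters a state $s_j$, and appends two letters $b'_jb''_j$. Its run is infinite.

Some instructions are *marked*. Deciding whether the run avoids them is $\Pi^0_1$-hard. Indeed, queue automata that append at most two letters per step simulate Turing machines. We pad each appended word with a dummy letter, and on reading a dummy the machine keeps its state and appends two dummies.

Put $K=100J^2$. We encode the state $s$ and the queue $b_0\cdots b_{m-1}$ by
$$x=s+S\sum_{l<m}b_lK^{-l},\qquad e=K^{1-m}.$$
If $j$ is the current instruction, then $x\in[j,j+\frac14]$ and $e\in[0,1]$. The next configuration is $F_j(x,e)=(f_j(x,e),e/K)$, where
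$$f_j(x,e)=K(x-j)+s_j+u_je,\qquad u_j=S(b'_j+b''_j/K)\in[0,J].$$
Write $(x_k,e_k)$ and $j_k$ for the configuration and the instruction at step $k$ of the run.

*The system.* Consider linear forms $\Lambda$ on the polynomials in $x,e$ of degree at most two, with $\Lambda(1)=1$. We identify them with points of $\mathbb R^5$. Let $\mathcal B_j$ be the box
$$\Lambda(x)\in[j,j+\tfrac14],\quad\Lambda(e),\Lambda(e^2)\in[0,1],\quad\Lambda(xe)\in[0,J],\quad\Lambda(x^2)\in[0,J^2].$$
Let $V$ consist of the pairs $(j,\Lambda)$ where $j$ is unmarked and $\Lambda$ is a vertex of $\mathcal B_j$. Put $\mathrm{in}(j,\Lambda)=\Lambda$, and let $\mathrm{out}(j,\Lambda)$ be the form $q\mapsto\Lambda(q\circ F_j)$. Let $\lambda$ be evaluation at $(x_0,e_0)$.

Suppose that the run avoids the marked instructions. Evaluation at $(x_k,e_k)$ belongs to $\mathcal B_{j_k}$, so it is a convex combination of the vertices of that box. These combinations form a solution.

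*Every solution follows the run.* Conversely, let $(\nu_k)$ be a solution. Put $\Lambda_k=\mathbb E_{\nu_k}\mathrm{in}$, and let $\iota_k$ be the $\nu_k$-probability that $j\ne j_k$. For every polynomial $q$ of degree at most two,
$$
\Lambda_{k+1}(q)=\Lambda_k(q\circ F_{j_k})+\sum_{(j,\Lambda):\,j\ne j_k}\nu_k(j,\Lambda)\,\Lambda(q\circ F_j-q\circ F_{j_k}).\tag{4}
$$
We apply (4) to the three quantities
$$X_k=\Lambda_k\big((x-x_k)^2\big),\quad Y_k=\Lambda_k\big((x-x_k)(e-e_k)\big),\quad Z_k=\Lambda_k\big((e-e_k)^2\big),$$
which vanish for $k=0$. The second component of $F_j$ does not depend on $j$. Hence $Z_{k+1}=Z_k/K^2$, and $Z_k=0$ for all $k$.

We have $f_{j_k}-x_{k+1}=K(x-x_k)+u_{j_k}(e-e_k)$. So the first term of (4) equals $Y_k$ in the computation of $Y_{k+1}$, and $K^2X_k+2Ku_{j_k}Y_k$ in that of $X_{k+1}$.

To bound the other terms, take $(j,\Lambda)\in V$ with $\Delta=j-j_k\ne0$. With $\ell=2x-j-j_k$, we can write
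$$f_j-f_{j_k}=-K\Delta+r,\qquad f_j+f_{j_k}-2x_{k+1}=K\ell+r'.$$
Here $r$ and $r'$ are affine in $e$, with coefficients of absolute value at most $J$ and $2J$ respectively. The bounds defining $\mathcal B_j$ give
$$\Delta\Lambda(\ell)\ge\Delta^2-\tfrac12|\Delta|\ge\tfrac12,\qquad|\Lambda(r\ell)|,\ |\Delta\Lambda(r')|\le4J^2,\qquad|\Lambda(rr')|\le8J^2 .$$
The factor $\Lambda(q\circ F_j-q\circ F_{j_k})$ for $X_{k+1}$ is therefore
$$\Lambda\big((-K\Delta+r)(K\ell+r')\big)\le-\tfrac12K^2+8KJ^2+8J^2\le-\tfrac13K^2 .$$
The factor for $Y_{k+1}$ is $\Lambda\big((-K\Delta+r)(e-e_k)\big)/K$, whose absolute value is at most $3J$. Altogether,
$$X_{k+1}\le K^2X_k+2KJ|Y_k|-\tfrac13K^2\iota_k,\qquad|Y_{k+1}|\le|Y_k|+3J\iota_k .$$

Put $U_k=X_k+|Y_k|$. Then $U_0=0$ and $U_{k+1}\le K^2U_k-\iota_k$. If some $\iota_k$ were positive, $U_k$ would tend to $-\infty$. But $\Lambda_k$ is a convex combination of points of the boxes, so $U_k\ge X_k\ge-2J^2$. Hence every $\iota_k$ is zero, and every $j_k$ is unmarked. ∎

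### C.2 Reduction to one inequality per step

A story provides only one inequality, whereas a step of a moment system imposes five equations. We spread these equations over ten steps.

A *chain system* consists of a finite set $B$, two elements $b_{\rm init},\square\in B$, and a function $\tau:B\times B\to\mathbb Q$ with $\tau(\square,\cdot)=0$. A *solution* is a random sequence $\xi_1,\xi_2,\dots$ in $B$ such that $\xi_1=b_{\rm init}$ and $\mathbb E\,\tau(\xi_k,\xi_{k+1})\le0$ for all $k$.

**Lemma 14.** *Deciding whether a chain system has a solution is $\Pi_1^0$-hard.*

**Proof.** Given a moment system, add a symbol $\star$ with $\mathrm{in}(\star)=\mathrm{out}(\star)=\lambda$. Put
$$B=\big((V\cup\{\star\})^2\times\{1,\dots,10\}\big)\cup\{\square\},\qquad b_{\rm init}=(\star,\star,1).$$
Define $f(\square)=0$ and, for $1\le l\le5$,
$$f(u,v,2l-1)=\mathrm{out}(u)_l-\mathrm{in}(v)_l=-f(u,v,2l).$$
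Let $C=\max|f|$. The *legal* steps are $(u,v,l)\to(u,v,l+1)$ for $l<10$, and $(u,v,10)\to(v,v',1)$ for $v'\in V$. For $b\ne\square$, let $\tau(b,b')$ be $f(b)$ if the step is legal, and $f(b)+2C+1$ otherwise.

Given a solution $(\nu_k)$, draw independent elements $v_k$ with laws $\nu_k$. The legal sequence that runs through $(\star,\star),(\star,v_0),(v_0,v_1),\dots$ solves the chain system.

Conversely, let $(\xi_k)$ be a solution. Suppose that $\xi_k$ is almost surely a triple with an odd last component, as is the case for $k=1$. Let $\beta$ be the probability that the step from $\xi_k$ is illegal. Then
$$0\ge\mathbb Ef(\xi_k)+(2C+1)\beta\qquad\text{and}\qquad0\ge\mathbb Ef(\xi_{k+1})\ge-\mathbb Ef(\xi_k)-2C\beta .$$
Adding these inequalities gives $\beta=0$, and the first one gives $\mathbb Ef(\xi_k)\le0$.

Let $\beta'$ be the probability that the next step is illegal. Its constraint now reads $-\mathbb Ef(\xi_k)+(2C+1)\beta'\le0$. Hence $\beta'=0$ and $\mathbb Ef(\xi_k)=0$.

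By induction, all steps are almost surely legal and all the expectations $\mathbb Ef(\xi_k)$ vanish. The laws of the successive elements of $V$ along the sequence then solve the moment system. ∎

### C.3 Proof of Theorem 10

**Upper bounds.** If $\rightsquigarrow$ is acyclic, stories have length at most $n$. Then $\mathsf{NE}=E_n$ by Theorem 8, and item 1 follows by linear programming. For any graph, compactness shows that $\mathsf{NE}$ meets $Q$ if and only if every $E_k$ does. The problem is therefore in $\Pi^0_1$.

**The game.** Take a simple cycle $c_0\rightsquigarrow c_1\rightsquigarrow\cdots\rightsquigarrow c_{r-1}\rightsquigarrow c_0$. Indices of players and registers are read modulo $r$. For each $k$, choose a player $i_k$ such that $c_k$ separates $c_{k-1}$ from $i_k$. Both $i_k$ and $i_{k+1}$ lie in $R(c_k)\setminus\{c_k\}$, and Lemma 4(1) gives
$$\mathrm{sep}(c_k,i_{k+1})=c_{k+1}\cdot\mathrm{sep}(c_{k+1},i_{k+1}).\tag{5}$$

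Given a chain system, let every action set be $B^r\times\{\mathsf{stay},\mathsf{go}\}$. The *register* $\mathrm{reg}_k$ of a move is coordinate $k$ of the action of $i_k$. Player $c_k$ gets $\tau(\mathrm{reg}_k,\mathrm{reg}_{k+1})$, with one exception. When $c_0$ plays $\mathsf{go}$, she gets
$$\max\big(\tau(\mathrm{reg}_0,\mathrm{reg}_1),0\big)+\mathbf 1[\mathrm{reg}_1\ne b_{\rm init}].$$
All other players get $0$. We show that $0\in\mathsf{NE}$ if and only if the chain system has a solution.

**From a solution to an equilibrium.** Let $w_k=c_0c_1\cdots c_k$. Given $(\xi_k)$, we define a random plan $\alpha$. For each $k\ge1$, coordinate $k$ of $\alpha_{i_k}(w_k\cdot\mathrm{sep}(c_k,i_k))$ is $\xi_k$. Different values of $k$ concern different coordinates or different stories, so these assignments do not conflict. All other coordinates are $\square$, and all flags are $\mathsf{stay}$. In particular $g(\alpha[\epsilon])=0$.

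Let $w$ be a story ending in $c_l$. Register $l$ of $\alpha[w]$ is $\xi_k$ if $w=w_k$ with $k\ge1$, and is $\square$ otherwise. By (5), register $k+1$ of $\alpha[w_k]$ is $\xi_{k+1}$ for every $k\ge0$.

Consequently $h_{w_k}(\alpha)=\tau(\xi_k,\xi_{k+1})$ for $k\ge1$. We have $h_{w_0}(\alpha)=0$ because $\xi_1=b_{\rm init}$, and every other $h_w$ vanishes as well. So $0$ belongs to all the $E_k$. By Theorem 8, it is the payoff of a silent pure equilibrium.

**From an equilibrium to a solution.** Let $\sigma$ be a pure equilibrium with payoff $0$. In deviation number $0$, player $c_0$ always plays a fixed action with flag $\mathsf{go}$. For $k\ge1$, Lemma 11 provides a deviation number $k$, by player $c_k$, with the following property:

> $(*)$ The sequence of actions of $i_k$ has the same law under deviations $k-1$ and $k$.

Let $\theta_k^T$ be the expected empirical distribution of $(\mathrm{reg}_k,\mathrm{reg}_{k+1})$ over the first $T$ rounds under deviation $k$. By diagonal extraction, all the $\theta_k^T$ converge to limits $\theta_k$ along a common subsequence of horizons.

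No deviation is profitable. Hence the second marginal of $\theta_0$ is concentrated on $b_{\rm init}$, and $\mathbb E_{\theta_k}\tau\le0$ for $k\ge1$. By $(*)$, the first marginal of $\theta_k$ is the second marginal of $\theta_{k-1}$. So there is a Markov chain in which $(\xi_k,\xi_{k+1})$ has law $\theta_k$ for every $k\ge1$, and this chain is a solution. With Lemma 14, this proves item 2.

**Undirected graphs.** The players on a cycle of $\rightsquigarrow$ are cut vertices of one component, and there are at least two of them. Conversely, choose two distinct cut vertices $c,c'$ of one component at minimum distance. A player separating them would be a cut vertex closer to $c$, so $c\Rightarrow c'$ and $c'\Rightarrow c$. Being cut vertices, each separates the other from some player. Hence $c\rightsquigarrow c'\rightsquigarrow c$.

It remains to treat randomised equilibria. A solution still gives a silent equilibrium with payoff $0$. In the converse direction, purity was used only to obtain $(*)$, which we now prove for randomised profiles on undirected graphs.

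Let $U$ be the component of $G-c_k$ that contains $c_{k-1}$. In deviation $k$, player $c_k$ draws fresh seeds and runs private copies of the players in $U$. The copy of $c_{k-1}$ uses deviation $k-1$, and the other copies follow $\sigma$. The copies adjacent to $c_k$ receive her real outputs. She chooses these outputs by applying $\sigma_{c_k}$ to the outputs of the copies for her neighbours in $U$, and to the real outputs of her other neighbours.

Outside $U$, the real players of $U$ are observed only by $c_k$, who ignores them. So the copies, player $c_k$ and the real players outside $U\cup\{c_k\}$ together produce a play with the law of deviation $k-1$. Since $i_k\notin U\cup\{c_k\}$, property $(*)$ follows. This proves item 3. ∎
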